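\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the closed loop of time optimal feedback for linear ODEs with a ball constraint: optimal arcs and pauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe all Krasovskii solutions generated by the time optimal feedback of an arbitrary controllable linear ODE whose control lies in a Euclidean ball. Every solution starting from a null controllable state consists of optimal arcs and of pauses, during which the optimal time is constant. Pauses occur only at a locally finite set of levels, which we characterize through switching functions. No positive level lies below $2\pi/\max_{\lambda\in\sigma(A)}|\mathrm{Im}\,\lambda|$, where $A$ is the drift matrix, and this bound is sharp. In particular, for real spectrum the optimal trajectories are the only solutions. Below the first level, measurement errors and disturbances of size $\varepsilon$ leave a residual optimal time $O(\varepsilon^{1/q})$, where $q$ is the controllability index, and this exponent is sharp. Above it, pauses can affect an open set of initial states.
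\end{abstract}

\noindent\textbf{Keywords.} Time optimal feedback, Switching function, Krasovskii solution, Measurement error

\vskip 5pt
\noindent\textbf{AMS Subject Classifications.} 49N35, 49J15, 34A36, 93C15

\section{Introduction}

{\bf Notation.} The Euclidean norm is $|\cdot|$, the closed unit ball of $\R^m$ is $U$, and $\overline{\rm co}$ denotes the closed convex hull. The spectrum of a matrix $A$ is $\sigma(A)$. Analytic means real analytic. The order of a vector-valued analytic function at a point is the order of its first non-zero derivative there, so order $0$ means that the function does not vanish.

\vskip 5pt
\noindent{\bf Control problem.} Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and consider
\begin{equation}\label{system}
x'(t)=Ax(t)+Bu(t),\qquad u(t)\in U.
\end{equation}
Let $T^*(x_0)\in[0,+\infty]$ be the least time in which a measurable control steers $x_0$ to $0$. Put
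$$
\cC\triangleq\{x:T^*(x)<+\infty\},\qquad \cC(T)\triangleq\{x:T^*(x)\le T\}.
$$
Each $x_0\in\cC\setminus\{0\}$ has a unique optimal control $u^*_{x_0}$, which is piecewise continuous (see \cite{QWY} or Proposition \ref{basic}). We denote by $x^*_{x_0}$ the optimal trajectory, continued by $0$ after its arrival. The \emph{time optimal feedback} is
$$
\kappa(x)\triangleq\lim_{t\to0^+}u^*_x(t)\quad(x\in\cC\setminus\{0\}),\qquad\kappa(0)\triangleq0.
$$
It is discontinuous, so the equation $x'=Ax+B\kappa(x)$ needs an interpretation. Let
$$
K(x)\triangleq\bigcap_{\delta>0}\overline{\rm co}\,\{\kappa(y):y\in\cC,\ |y-x|<\delta\}\quad(x\in\cC),
$$
and, for convenience, let $K(x)\triangleq U$ outside $\cC$. A \emph{closed-loop solution} is a locally absolutely continuous function on an interval with
\begin{equation}\label{loop}
x'(t)\in Ax(t)+BK(x(t))\quad\mbox{for a.e. }t.
\end{equation}
We make two comments on this notion.
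\begin{enumerate}
\item[($\mathbf a_1$)] These are the solutions in the sense of Krasovskii. They include the Carath\'eodory and Filippov solutions, and the limits of motions with vanishing measurement errors (see \cite{Hajek}).
\item[($\mathbf a_2$)] By the principle of optimality, $x^*_{x_0}$ is a closed-loop solution. The question is whether there are others.
\end{enumerate}

\noindent{\bf Assumption.} We work under the hypothesis
\begin{itemize}
\item[$(\mathbf H)$] \emph{$\rank B=m$ and $\rank(B,AB,\dots,A^{n-1}B)=n$.}
\end{itemize}
Its role is the following.
\begin{enumerate}
\item[($\mathbf b_1$)] Any system with $B\ne0$ is reduced to this case by restricting the controls to $(\ker B)^\perp$ and the states to the controllable subspace.
\item[($\mathbf b_2$)] We call
$$
f_p(s)\triangleq B^\top e^{-A^\top s}p\qquad(p\in\R^n,\ s\in\R)
$$
a \emph{switching function}. These functions form a linear space $\cF$ which is invariant under translation and differentiation. Under $(\mathbf H)$ the controllability index
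$$
q\triangleq\min\{j\ge1:\rank(B,AB,\dots,A^{j-1}B)=n\}
$$
is defined, and for $p\ne0$ every zero of $f_p$ has order at most $q-1$.
\end{enumerate}

\noindent{\bf Motivations.} Qin, Wang and Yu \cite{QWY} studied the switching of $u^*_{x_0}$. They bounded the number of switching points on intervals of length
$$
d_A\triangleq\min\{\pi/|\mathrm{Im}\,\lambda|:\lambda\in\sigma(A)\}\in(0,+\infty],
$$
a constant introduced in \cite{QW}. They also proved that every jump goes from a vector to its opposite, and showed by an example that a switching function can have a zero of even order, where no switching occurs.

Switching laws are studied largely in order to be run as feedback, and from this point of view the reversal of direction is a danger. Where the feedback takes opposite values at nearby states, fast chattering can cancel the control. We are thus led to three questions. What motions does the closed loop produce? When are they all optimal? What is the effect of small errors? The answers turn on the following concept.

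\begin{definition}
A closed-loop solution $x(\cdot)$ pauses at the level $\tau\in(0,+\infty)$ if $T^*(x(t))=\tau$ on a time interval of positive length. The set of levels at which some closed-loop solution pauses is denoted by $\Theta$.
\end{definition}

The state need not be at rest during a pause.

These questions go back to Hermes \cite{Hermes}, who introduced stability with respect to measurement. Brunovsk\'y \cite{Bru74,Bru76} treated planar linear systems with polyhedral constraints, where Filippov solutions can fail to be optimal. Further results for scalar or polyhedral constraints are in \cite{BM,Hajek,Meeker}, and \cite{MP} compares notions of solution for regular syntheses. For $m=1$ the synthesis is classical near the origin and for real spectrum, and we claim no novelty for uniqueness in those two cases. Recent work on linear time optimal problems concerns the density of switchings \cite{DOM}, and isotropic systems whose feedback is explicit \cite{QWWY}. We know of no earlier description of the closed loop that covers every controllable system with a ball constraint, in any dimension and on the whole of $\cC$.

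The obstacle is that $T^*$ is not locally Lipschitz, even away from the origin (see \cite{CNN}). A closed-loop solution may slide inside the set of non-Lipschitz points, where the Bellman equation does not determine its rate of progress.

\vskip 5pt
\noindent{\bf Main results.} Our first theorem shows that pausing is the only way in which the closed loop can lose time.

\begin{theorem}\label{structure}
Suppose that $(\mathbf H)$ holds.
\begin{description}
\item[$(i)$] The set $\Theta\cap(0,T]$ is finite for every $T>0$.
\item[$(ii)$] Let $x(\cdot)$ be a closed-loop solution on $[0,+\infty)$ with $x(0)\in\cC$. Then $t\mapsto T^*(x(t))$ is continuous and piecewise affine, with finitely many pieces and with slopes $-1$ and $0$. On a piece of slope $-1$, $x(\cdot)$ is an arc of an optimal trajectory. On a piece of slope $0$, the value of $T^*$ belongs to $\Theta\cup\{0\}$.
\end{description}
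In particular, if $x_0\in\cC$ and $\Theta\cap(0,T^*(x_0)]=\emptyset$, then $x^*_{x_0}$ is the only closed-loop solution starting from $x_0$.
\end{theorem}

The second theorem identifies $\Theta$.

\begin{theorem}\label{criterion}
Suppose that $(\mathbf H)$ holds. A number $\tau>0$ belongs to $\Theta$ if and only if there are points $0=\vartheta_0<\dots<\vartheta_\nu=\tau$, a finite set $\Phi\subset(0,\tau)$ containing none of them, open intervals $I\ni0$ and $J\supset[0,\tau]$, and analytic maps $w:J\to\partial U$ and $g:I\times J\to\R$, such that the following hold for all $t$ near $0$.
\begin{description}
\item[$(\mathbf P_1)$] The function $g(t,\cdot)w$ is the restriction of a non-zero switching function. The sign changes of $g(t,\cdot)$ in $(t,t+\tau)$ are exactly the points of $\Phi$ and the points $t+\vartheta_i$ with $0<i<\nu$.
\item[$(\mathbf P_2)$] The function $g(t,\cdot)$ has the same even order $k\ge2$ at $t$ and at $t+\tau$, and has order greater than $k$ at $t+\vartheta_i$ for $0<i<\nu$.
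\item[$(\mathbf P_3)$] Let $\varsigma=\sgn g(0,\cdot)$ on $(0,\tau)$, $\varsigma=0$ elsewhere, and $\Delta_i=\varsigma(\vartheta_i^-)-\varsigma(\vartheta_i^+)$. Then
$$
\sum_{i=0}^\nu\Delta_i\,e^{-A\vartheta_i}Bw(t+\vartheta_i)\in BU.
$$
\end{description}
\end{theorem}

This criterion can be read as follows.
\begin{enumerate}
\item[($\mathbf c_1$)] At time $t$, the optimal plan for the future is $-\sgn g(t,\cdot)\,w$. The controller keeps postponing this manoeuvre. Its axis $w$ and the switching times in $\Phi$ stay fixed, while the other switching times and the arrival time recede at unit speed.
\item[($\mathbf c_2$)] By $(\mathbf P_2)$, simple switchings alone never cause a loss of time. A loss requires zeros of even order, that is, the non-switching zeros noticed in \cite[Section 3.2]{QWY}.
\item[($\mathbf c_3$)] In general the criterion is not a finite algebraic test. In Section \ref{further} we use it to compute $\Theta$ for all systems with $n\le3$, and to give explicit conditions for $\Theta=\emptyset$.
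\end{enumerate}

The third theorem locates $\Theta$ in terms of $A$ alone.

\begin{theorem}\label{horizon}
Suppose that $(\mathbf H)$ holds. Then every $\tau\in\Theta$ satisfies $\tau\ge2d_A$. Hence $x^*_{x_0}$ is the only closed-loop solution from $x_0$ whenever $T^*(x_0)<2d_A$. If $\sigma(A)\subset\R$, this holds for every $x_0\in\cC$.
\end{theorem}

Two examples in Section \ref{examples} show what can happen from $2d_A$ onwards.
\begin{enumerate}
\item[($\mathbf d_1$)] For a three-dimensional crane model, $2d_A\in\Theta$. The closed loop has a Filippov rest point on this level, and arbitrarily small measurement errors can hold the state near it forever. So the constant $2$ is sharp.
\item[($\mathbf d_2$)] There is a single-input system for which every state in a non-empty open subset of $\cC$ admits a non-optimal closed-loop solution. So pauses cannot be avoided by discarding a null set of initial states.
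\end{enumerate}

The last theorem concerns errors. We call a locally absolutely continuous $x:[0,+\infty)\to\R^n$ an \emph{$\eps$-solution} if, for a.e. $t$, there are $y\in\R^n$ and $u\in K(y)$ with
$$
|y-x(t)|\le\eps,\qquad|x'(t)-Ax(t)-Bu|\le\eps.
$$

\begin{theorem}\label{robust}
Suppose that $(\mathbf H)$ holds. Let $T,\eta>0$ and assume $\Theta\cap(0,T]=\emptyset$. Then there are $C,\eps_0>0$ such that, for $0<\eps\le\eps_0$, every $\eps$-solution with $x(0)=x_0\in\cC(T)$ satisfies
\begin{align}
|x(t)-x^*_{x_0}(t)|&\le\eta&&\mbox{for all }t\ge0,\label{close}\\
T^*(x(t))&\le C\eps^{1/q}&&\mbox{for all }t\ge(1+\eta)T^*(x_0).\label{accuracy}
\end{align}
For no system can the exponent $1/q$ be increased. If $\Theta\cap(0,T]\neq\emptyset$, then the conclusion \eqref{close} fails for small $\eta$.
\end{theorem}

The rescaling used for \eqref{accuracy} follows the homogeneity method of sliding mode control \cite{Levant}.

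\vskip 5pt
\noindent{\bf Plan of the paper.} The four theorems are proved in Section \ref{proofs}. Section \ref{examples} contains the two examples, and Section \ref{further} determines $\Theta$ in special cases. Two classical tools are proved in Section \ref{appendix}.

\section{Proofs of main results}\label{proofs}

\subsection{Proofs of Theorems \ref{structure} and \ref{criterion}}

For $T\ge0$, $p\in\R^n$, $x\in\cC$ and $f\in\cF\setminus\{0\}$, define
\begin{gather*}
h(T,p)\triangleq\int_0^T|f_p(s)|\,ds,\qquad X(T,f)\triangleq\int_0^Te^{-As}B\frac{f(s)}{|f(s)|}\,ds,\\
\cN(x)\triangleq\{p:|p|=1,\ \langle p,x\rangle=h(T^*(x),p)\},\\
Z\triangleq\{0\}\cup\{x\in\cC:B^\top p=0\mbox{ for some }p\in\cN(x)\}.
\end{gather*}
The next proposition collects consequences of convexity. Its proof is in Subsection \ref{app1}. In $(i)$ and $(iv)$, $B$ is fixed and $A$ ranges over the matrices satisfying $(\mathbf H)$.

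\begin{proposition}\label{basic}
Suppose that $(\mathbf H)$ holds.
\begin{description}
\item[$(i)$] The set of pairs $(A,x)$ with $x\in\cC$ is open, and $T^*$ is continuous on it. Each $\cC(T)$ is compact, and each $\cN(x)$ is non-empty.
\item[$(ii)$] Let $T>0$ and $|p|=1$. Then $x=X(T,f_p)$ if and only if $T^*(x)=T$ and $p\in\cN(x)$. In that case the optimal control of $x$ equals $-f_p/|f_p|$ a.e. on $(0,T)$.
\item[$(iii)$] If $x\in Z$, then $K(x)=U$. If $x\in\cC\setminus Z$, then $\kappa$ is continuous at $x$, and $K(x)=\{-B^\top p/|B^\top p|\}$ for every $p\in\cN(x)$.
\item[$(iv)$] The map $(A,x)\mapsto K(x)$ has closed graph.
\end{description}
\end{proposition}

We first reduce arbitrary closed-loop solutions to analytic ones. The use of stratifications in time optimal synthesis is due to Brunovsk\'y \cite{Bru78}, who worked with polyhedra and subanalytic sets. For the ball we use the o-minimal structure $\R_{\rm an,exp}$, to which the word \emph{definable} refers. We need two known facts.
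\begin{itemize}
\item[(O1)] The structure $\R_{\rm an,exp}$ has analytic cell decomposition \cite{DM}. Thus a definable set can be partitioned into finitely many definable connected analytic submanifolds, compatibly with finitely many given definable subsets, so that finitely many given definable maps are analytic on each piece of their domains. Moreover, definable families of non-empty sets have definable selections, and definable families of finite sets have bounded cardinality \cite{Dries}.
\item[(O2)] The volume of the fibres of a bounded, globally subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms \cite{CLR}. In particular it is definable.
\end{itemize}

Let $\Sigma\subset\cC$ be a submanifold on which $T^*$ is analytic. We call $u\in K(x)$ \emph{slow} at $x\in\Sigma$ if $Ax+Bu$ is tangent to $\Sigma$ at $x$ and
$$
d(T^*|_\Sigma)(Ax+Bu)>-1.
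$$

\begin{lemma}\label{cells}
For each $T_0>0$, the set $\cC(T_0)\setminus\{0\}$ has a finite partition into connected analytic submanifolds $\Sigma$ with the following properties.
\begin{description}
\item[$(i)$] There is an analytic map $p(x)\in\cN(x)$ on $\Sigma$ such that $B^\top p(x)=0$ exactly when $x\in Z$. There are analytic functions $0=\theta_0<\theta_1<\dots<\theta_N=T^*$ on $\Sigma$ such that $\theta_1(x),\dots,\theta_{N-1}(x)$ are the zeros of $f_{p(x)}$ in $(0,T^*(x))$. For $0\le i\le N$, the order $k_i$ of $f_{p(x)}$ at $\theta_i(x)$ does not depend on $x\in\Sigma$.
\item[$(ii)$] Either no point of $\Sigma$ has a slow control, or there is an analytic map $u:\Sigma\to U$ such that $u(x)$ is slow at every $x\in\Sigma$.
\end{description}
\end{lemma}

In the second case of $(ii)$ we call $\Sigma$ a \emph{slow cell}.

\begin{proof}
For $0\le T\le T_0$ and $|p|=1$, the number $h(T,p)$ is the area of the set $\{(s,y):0\le s\le T,\ 0\le y\le|f_p(s)|\}$. So $h$ is definable there, by (O2). Now $T^*(x)$ is the least $T$ such that $\langle p,x\rangle\le h(T,p)$ for all unit vectors $p$. Hence $T^*$, $\cN$ and $Z$ are definable on $\cC(T_0)$, and so is $K$, by Proposition \ref{basic}$(iii)$. Select $p(x)\in\cN(x)$ definably, with $B^\top p(x)=0$ whenever possible. The zeros of $f_{p(x)}$ in $[0,T^*(x)]$ and their orders are definable, and both their number and their orders are bounded.

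We show by induction on $d$ that every definable subset of $\cC(T_0)\setminus\{0\}$ of dimension $d$ has a partition as required. By (O1) it has a partition satisfying $(i)$. Let $\Sigma$ be a piece of dimension $d$, and let $Y$ be the definable set of its points that have a slow control. Select such a control $u$ definably on $Y$. Partition $\Sigma$ compatibly with $Y$, so that $u$ is analytic on the pieces inside $Y$. The new pieces of dimension $d$ are open in $\Sigma$, so they satisfy $(i)$ and $(ii)$. What remains of the set is empty or has dimension less than $d$.
\end{proof}

The core of the paper is the following rigidity property of slow cells.

\begin{proposition}\label{rigid}
On a slow cell, $T^*$ is equal to a constant $\tau$. For this $\tau$ there are data satisfying $(\mathbf P_1)$--$(\mathbf P_3)$.
\end{proposition}

\begin{proof}
Let $\Sigma$ be a slow cell, and consider the analytic vector field $V(x)=Ax+Bu(x)$ on it. Put $\omega_i=1+d\theta_i(V)$. Then $\omega_0=1$ and $\omega_N>0$. Define
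$$
\varsigma_i=(-1)^{k_1+\dots+k_{i-1}}\ \ (1\le i\le N),\qquad\varsigma_{N+1}=0,\qquad c_i=\varsigma_i-\varsigma_{i+1},
$$
$$
P=\{i\in\{1,\dots,N\}:c_i\omega_i\not\equiv0\}.
$$
Then $c_i\varsigma_i\ge0$, $N\in P$, and $k_i$ is odd for $i\in P\setminus\{N\}$. Let $\Sigma'$ be the set of points at which each of the functions $\omega_i$ and $\omega_i-1$ is non-zero, unless it vanishes identically on $\Sigma$. This set is open and dense in $\Sigma$.

Fix $\bar x\in\Sigma'$, and let $x(t)$, $t\in I$, be a short integral curve of $V$ with $x(0)=\bar x$. Put
$$
s_i(t)=t+\theta_i(x(t)),\qquad F(t,s)=f_{p(x(t))}(s-t).
$$
Then $s_i'(t)=\omega_i(x(t))$, the map $F$ is analytic, and $F(t,\cdot)\in\cF$. By Taylor's formula,
$$
F(t,s)=G(t,s)\prod_{i=0}^N(s-s_i(t))^{k_i},
$$
where $G$ is analytic and $G(0,\cdot)$ has no zero on $[0,s_N(0)]$. After shrinking $I$, there is an open interval $J$ containing all $[t,s_N(t)]$ such that $G\ne0$ on $I\times J$. So on $I\times J$ we can write
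$$
F=gw,\qquad w=\pm G/|G|,
$$
with $g$ scalar and analytic. We choose the sign so that $g(t,\cdot)>0$ on $(t,s_1(t))$. Then $g(t,\cdot)$ has sign $\varsigma_i$ on $(s_{i-1}(t),s_i(t))$. Proposition \ref{basic}$(ii)$ gives
$$
e^{-At}x(t)=\sum_{i=1}^N\varsigma_i\int_{s_{i-1}(t)}^{s_i(t)}e^{-As}Bw(t,s)\,ds.
$$
We differentiate in $t$ and take the scalar product with an arbitrary vector. With $\xi(t)=u(x(t))+w(t,t)$, we obtain for every $f\in\cF$
\begin{equation}\label{master}
\langle f(t),\xi(t)\rangle=\sum_{i=1}^Nc_is_i'\,\langle f(s_i),w(t,s_i)\rangle+\int_t^{s_N}\sgn g(t,s)\,\langle f(s),\partial_tw(t,s)\rangle\,ds.
\end{equation}
Let $\gamma(t)=\langle w(t,t),\xi(t)\rangle=1+\langle w(t,t),u(x(t))\rangle$. Since $|u|\le1$, we have $\gamma\ge0$, and $\gamma>0$ whenever $\xi\ne0$. If $k_0=0$, then $x(t)\notin Z$, so $\xi=0$ by Proposition \ref{basic}$(iii)$. We now test \eqref{master} against several switching functions.

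\vskip 5pt
\noindent{\it Step 1. The map $w$ does not depend on $t$.}

First take $f=F(t,\cdot)$. The left side vanishes, because $k_0\ge1$ or $\xi=0$. The integral vanishes, because $\langle w,\partial_tw\rangle=0$. The terms with $i<N$ vanish too. Since $c_Ns_N'\ne0$, we get $g(t,s_N)=0$, that is, $k_N\ge1$.

Next take $f=\partial_tF(t,\cdot)=(\partial_tg)w+g\,\partial_tw$, which belongs to $\cF$. For $i\ge1$, differentiating $g(t,s_i(t))=0$ shows that the $i$-th term of the sum is $-c_i(s_i')^2\partial_sg(t,s_i)$. This is non-negative, since $g$ has sign $\varsigma_i$ to the left of $s_i$. The left side is $0$ if $k_0=0$, and equals $-\gamma\,\partial_sg(t,t)\le0$ if $k_0\ge1$. The integral equals $\int_t^{s_N}|g|\,|\partial_tw|^2ds$, and it must therefore vanish. By analyticity, $\partial_tw=0$ on $I\times J$. From now on we write $w(s)$.

\vskip 5pt
\noindent{\it Step 2. The orders $k_0$ and $k_N$ equal an even number $k\ge2$, and $k_i>k$ for $i\in P\setminus\{N\}$.}

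At $t=0$, with $\theta_i$ and $\omega_i$ evaluated at $\bar x$, \eqref{master} now reads
\begin{equation}\label{relation}
\langle f(0),\xi(0)\rangle=\sum_{i\in P}c_i\omega_i\langle f(\theta_i),w(\theta_i)\rangle\qquad(f\in\cF).
\end{equation}
Near $(0,0)$ we have $g(t,s)=a_0(t,s)(s-t)^{k_0}$ with $a_0>0$. For $i\ge1$, near $(0,\theta_i)$ we have $g(t,s)=a_i(t,s)(s_i(t)-s)^{k_i}$ with $\varsigma_ia_i>0$. Insert $f=F(\delta,\cdot+r)$ in \eqref{relation}, where $\delta$ and $r$ are small. This gives
\begin{equation}\label{twovar}
\beta_0(\delta,r)(r-\delta)^{k_0}=\sum_{i\in P}\omega_i\,\beta_i(\delta,r)\big(s_i(\delta)-\theta_i-r\big)^{k_i},
\end{equation}
with the analytic coefficients
$$
\beta_0=a_0(\delta,r)\langle w(r),\xi(0)\rangle,\qquad\beta_i=c_ia_i(\delta,\theta_i+r)\langle w(\theta_i+r),w(\theta_i)\rangle.
$$
Note that $\beta_i(0,0)>0$ for $i\in P$.

Put $r=0$. The $i$-th term on the right is $\beta_i(0,0)\omega_i^{k_i+1}\delta^{k_i}(1+O(\delta))$. Its leading coefficient is positive, because $\omega_N>0$, while $\omega_i\ne0$ and $k_i$ is odd for the other $i\in P$. So the right side is $c\,\delta^k(1+O(\delta))$, where $c>0$ and $k=\min_{i\in P}k_i\ge1$. Hence $\xi(0)\ne0$, and so $\beta_0(0,0)=a_0(0,0)\gamma(0)>0$. Comparing leading terms gives $k_0=k$ and $(-1)^{k}>0$. Since $k$ is even, the minimum is attained only at $i=N$.

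\vskip 5pt
\noindent{\it Step 3. The function $T^*$ is constant on $\Sigma$.}

The identity \eqref{relation} holds at every point $\bar x\in\Sigma'$. For $0\le i\le N$, the vector $w(\theta_i)$ is the normalization of $f_{p(\bar x)}^{(k_i)}(\theta_i(\bar x))$, up to a sign that depends only on $i$. So all the data in \eqref{relation} are analytic in $\bar x$. Take the differential with respect to $\bar x$, keeping $f$ fixed, and afterwards choose $f=f^{(k-1)}_{p(\bar x)}$. By Step 2, this $f$ vanishes at $0$ and at $\theta_i$ for all $i\in P$, and $f'(\theta_i)=0$ for $i\in P\setminus\{N\}$. Only one term survives:
$$
c_N\omega_N\big\langle f^{(k)}_{p(\bar x)}(\theta_N),w(\theta_N)\big\rangle\,d\theta_N=0.
$$
Its coefficient is non-zero. Thus $d\theta_N=0$ on $\Sigma'$, and hence on the connected manifold $\Sigma$. So $T^*$ equals a constant $\tau$ on $\Sigma$, and $\omega_N\equiv1$.

\vskip 5pt
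\noindent{\it Step 4. We have $\omega_i\equiv1$ for all $i\in P$.}

Suppose that $Q=\{i\in P:\omega_i\not\equiv1\}$ is non-empty. For $i\in Q$, the order $k_i$ is odd and $\omega_i(\bar x)\notin\{0,1\}$. For $i\in P\setminus Q$ we have $s_i(\delta)-\theta_i-r=\delta-r$. By Step 2, the part of the sum in \eqref{twovar} indexed by $Q$ is therefore divisible by $(\delta-r)^2$ as a power series. So is its homogeneous part of degree $l=\min_{i\in Q}k_i$, which is
$$
\Pi(\delta,r)=\sum_{i\in Q,\ k_i=l}\beta_i(0,0)\,\omega_i(\omega_i\delta-r)^l.
$$
It follows that
$$
0=\partial_\delta\Pi(1,1)=l\sum_{i\in Q,\ k_i=l}\beta_i(0,0)\,\omega_i^2(\omega_i-1)^{l-1}.
$$
Since $l-1$ is even, every term is positive. This is a contradiction.

\vskip 5pt
\noindent{\it Step 5. Conclusion.}

Let $\vartheta_0,\dots,\vartheta_\nu$ list the numbers $\theta_i(\bar x)$ with $i\in P\cup\{0\}$. Let $\Phi$ consist of the numbers $\theta_i(\bar x)$ with $c_i\ne0$ and $\omega_i\equiv0$. Steps 1, 3 and 4 give $(\mathbf P_1)$, and Step 2 gives $(\mathbf P_2)$. Finally, \eqref{master} says that the sum in $(\mathbf P_3)$ equals $Bu(x(t))$.
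\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Fix $T_0>0$ and take the partition of Lemma \ref{cells}. Let $\Theta_0$ be the set of values of $T^*$ on the slow cells. By Proposition \ref{rigid} it is finite. The integral curves of $V$ on slow cells are closed-loop solutions, so $\Theta_0\subset\Theta$.

Let $x:[a,b]\to\cC(T_0)$ be a closed-loop solution. It is a Lipschitz trajectory of \eqref{system}. Hence $S(t)=t+T^*(x(t))$ is continuous and, by the definition of $T^*$, non-decreasing. Near each point of a cell $\Sigma$, the function $T^*|_\Sigma$ extends to a smooth function on $\R^n$. Also, $S(t)=t$ when $x(t)=0$. So $[a,b]$ is a countable union of sets on each of which $S$ is Lipschitz. Consequently $S$ maps null sets to null sets. By the Banach--Zarecki theorem, $S$ is absolutely continuous.

Almost every $t\in x^{-1}(\Sigma)$ is an accumulation point of this set at which $x$ and $S$ are differentiable and \eqref{loop} holds. At such a point $x'(t)$ is tangent to $\Sigma$, and
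$$
\frac d{dt}T^*(x(t))=d(T^*|_\Sigma)(x'(t))\ge-1.
$$
This derivative equals $-1$ if $\Sigma$ is not slow. It equals $0$ if $\Sigma$ is slow, and then $T^*(x(t))\in\Theta_0$. It also equals $0$ a.e. on $x^{-1}(0)$. Therefore $T^*(x(\cdot))$ is non-increasing, and has slope $-1$ wherever its value is outside the finite set $\Theta_0\cup\{0\}$.

It follows that $\Theta\cap(0,T_0]=\Theta_0$, which proves $(i)$. Since $T_0$ is arbitrary, a solution starting from $x_0\in\cC$ stays in the compact set $\cC(T^*(x_0))$ as long as it stays in the open set $\cC$. So it never leaves $\cC(T^*(x_0))$, and $T^*(x(\cdot))$ has the form stated in $(ii)$. Finally, suppose that the slope is $-1$ on $[t_1,t_2]$. Following $x(\cdot)$ on this interval, and then the optimal trajectory of $x(t_2)$, steers $x(t_1)$ to $0$ in time $T^*(x(t_1))$. By uniqueness, this is the optimal trajectory of $x(t_1)$.
\end{proof}

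\begin{proof}[Proof of Theorem \ref{criterion}]
We have just seen that every $\tau\in\Theta$ is the value of $T^*$ on a slow cell. So necessity follows from Proposition \ref{rigid}. Conversely, assume $(\mathbf P_1)$--$(\mathbf P_3)$, and for small $t$ put
$$
x(t)=e^{At}\int_t^{t+\tau}e^{-As}B\,\sgn g(t,s)\,w(s)\,ds.
$$
Then $x(t)=X(\tau,f)$, where $f(s)=g(t,t+s)w(t+s)$ and $f(0)=0$. By Proposition \ref{basic}, $T^*(x(t))=\tau$ and $K(x(t))=U$. By $(\mathbf P_1)$,
$$
x'(t)=Ax(t)+\sum_{i=0}^\nu\Delta_ie^{-A\vartheta_i}Bw(t+\vartheta_i).
$$
By $(\mathbf P_3)$, $x(\cdot)$ is a closed-loop solution, and it pauses at the level $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{horizon}}

Let $\chi_A$ be the characteristic polynomial of $A$, and let $\cE$ be the complex space of scalar solutions of $\chi_A(-d/ds)\varphi=0$. It contains the components of all switching functions. The next lemma is a form of P\'olya's estimate for the zeros of an exponential polynomial in a strip (see \cite[Part III, Problem 206.2]{PS}). A proof is given in Subsection \ref{app2}.

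\begin{lemma}\label{polya}
Let $L\subset\cE$ be a translation invariant subspace of dimension $d$. Take distinct points $\vartheta_i$ in an interval of length $\ell$, and integers $n_i\ge0$ with sum $M$. If the $M$ functionals $\varphi\mapsto\varphi^{(j)}(\vartheta_i)$, $0\le j<n_i$, are linearly dependent on $L$, then
$$
d\le M-1+\ell/d_A.
$$
\end{lemma}

When $m\ge2$, the axis $w$ may turn, and the space provided by Theorem \ref{criterion} need not be translation invariant. We shall degenerate it to one that is.

\begin{proof}[Proof of Theorem \ref{horizon}]
Let $\tau\in\Theta$, and take the data of Theorem \ref{criterion}. Let $F_t\in\cF$ be the extension of $g(t,\cdot)w$. Let $\mathcal X_d$ be the set of $d$-dimensional subspaces $L\subset\cE$ such that
\begin{itemize}
\item[(1)] the functionals $\varphi\mapsto\varphi(\vartheta_i)$, $0\le i\le\nu$, are linearly dependent on $L$;
\item[(2)] some non-zero $\psi\in L$ satisfies $\psi(\vartheta_i)=\psi'(\vartheta_i)=0$ for $0\le i\le\nu$.
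\end{itemize}
Each condition bounds the rank of a fixed linear map restricted to $L$. So $\mathcal X_d$ is Zariski closed in the Grassmannian. Let $S_r\in GL(\cE)$ be the translation $\varphi\mapsto\varphi(\cdot+r)$, $r\in\mathbb C$.

\vskip 5pt
\noindent{\it Step 1. There are $d\geq1$ and $L$ such that $S_rL\in\mathcal X_d$ for all small real $r$.}

By $(\mathbf P_3)$ at $t=0$, there are $\xi_i\in\R^m$, with $\xi_\nu=\pm w(\tau)$, such that
$$
\sum_{i=0}^\nu\langle f(\vartheta_i),\xi_i\rangle=0\qquad(f\in\cF).
$$
Choose $v\in\R^m$ with $\langle w(\vartheta_i),v\rangle\ne0$ for all $i$, and put $\varphi_t=\langle F_t,v\rangle\in\cE\setminus\{0\}$. Let $L$ be the complex span of the $\varphi_t$ for $t$ in a small interval around $0$, and let $d=\dim L$. Taking $f=F_t(\cdot+r)$ gives
$$
\sum_{i=0}^\nu\frac{\langle w(\vartheta_i+r),\xi_i\rangle}{\langle w(\vartheta_i+r),v\rangle}\,\varphi_t(\vartheta_i+r)=0.
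$$
The coefficients do not depend on $t$, and the last one is non-zero for small $r$. So $S_rL$ satisfies (1). By $(\mathbf P_2)$, it satisfies (2) with $\psi=S_r\varphi_r$.

\vskip 5pt
\noindent{\it Step 2. The set $\mathcal X_d$ contains a translation invariant subspace.}

The set $\{S\in GL(\cE):SL\in\mathcal X_d\}$ is Zariski closed. By Step 1 and the identity theorem, it contains $S_r$ for every $r\in\mathbb C$. Hence it contains the Zariski closure $\mathbf G$ of $\{S_r\}$, which is a connected commutative algebraic group. The closure of the orbit $\mathbf GL$ is thus a $\mathbf G$-invariant projective variety inside $\mathcal X_d$. Borel's theorem \cite[Theorem 10.4]{Borel} states that a connected solvable linear algebraic group acting on a non-empty complete variety has a fixed point. Such a fixed point $L_\infty$ is the required subspace.

\vskip 5pt
\noindent{\it Step 3. We have $\tau\ge2d_A$.}

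Suppose that $\tau<2d_A$. By (1) and Lemma \ref{polya}, applied to $L_\infty$, we have $d\le\nu+\tau/d_A<\nu+2$. So $d\le\nu+1$. One of the intervals $[0,\tau/2]$ and $[\tau/2,\tau]$ therefore contains at least $d/2$ of the points $\vartheta_i$. Assign to these points numbers $n_i\in\{0,1,2\}$ with sum $d$. By (2), the corresponding $d$ functionals have a common non-zero null vector in the $d$-dimensional space $L_\infty$. So they are linearly dependent on it. Lemma \ref{polya} gives
$$
d\le d-1+\frac{\tau}{2d_A}<d,
$$
a contradiction. The remaining assertions follow from Theorem \ref{structure}.
\end{proof}

\subsection{Proof of Theorem \ref{robust}}

In this subsection, a subscript on $T^*$, $K$ or $\Theta$ indicates the drift matrix to which it belongs.

\begin{lemma}\label{compact}
Let $A_j\to A_\infty$, where all the pairs $(A_j,B)$ and $(A_\infty,B)$ satisfy $(\mathbf H)$. Let $\eps_j\to0$, and let $x_j$ be an $\eps_j$-solution for $(A_j,B)$. Suppose that $x_j(0)\to x_0$, that $T^*_\infty(x_0)<+\infty$, and that $\Theta_\infty\cap(0,T^*_\infty(x_0)]=\emptyset$. Then, uniformly on bounded intervals, $x_j$ converges to the optimal trajectory of $x_0$ for $(A_\infty,B)$, and
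$$
T^*_j(x_j(t))\to\max\{T^*_\infty(x_0)-t,0\}.
$$
\end{lemma}

\begin{proof}
By Gronwall's inequality, the $x_j$ are uniformly bounded and uniformly Lipschitz on bounded intervals. By Proposition \ref{basic}$(iv)$, the map $(A,x)\mapsto Ax+BK(x)$ is upper semicontinuous, and its values are compact and convex. So every locally uniform limit of a subsequence is a closed-loop solution for $(A_\infty,B)$, by the convergence theorem for differential inclusions \cite[Section 1.4]{AC}. Theorem \ref{structure} identifies this limit. The last assertion follows from Proposition \ref{basic}$(i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
We use three steps.

\vskip 5pt
\noindent{\it Step 1. A compact family of rescaled systems.}

Let $E_j$ be the range of $(B,AB,\dots,A^jB)$, with $E_{-1}=\{0\}$. As in \cite{QWY}, put $\cH_j=E_j\cap E_{j-1}^\perp$, so that $\R^n=\cH_0\oplus\dots\oplus\cH_{q-1}$. For $0<r\le T$, let $D_r$ be multiplication by $r^{j+1}$ on $\cH_j$, and let $A_r=rD_r^{-1}AD_r$.

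The block $A_{ij}:\cH_j\to\cH_i$ of $A$ vanishes for $i>j+1$, and is onto for $i=j+1$. The corresponding block of $A_r$ is $r^{j+1-i}A_{ij}$. So $A_r$ extends continuously to $r=0$, the limit $A_0$ is nilpotent, and $(A_0,B)$ satisfies $(\mathbf H)$. By Theorem \ref{horizon}, this limit system has no pauses.

For $r>0$, the substitution $\tilde x(s)=D_r^{-1}x(t_0+rs)$ turns \eqref{system} into the system $(A_r,B)$. Hence
$$
T^*_r(D_r^{-1}x)=T^*(x)/r,\qquad K_r(D_r^{-1}x)=K(x),\qquad\Theta_r=\Theta/r.
$$
So no system $(A_r,B)$ with $0\le r\le T$ pauses at a level in $(0,1]$. The substitution maps $\eps$-solutions to $C_1\eps r^{-q}$-solutions, where $C_1$ depends only on $T$ and $q$.

Put $\delta=\eta/(1+\eta)$. We claim that there is $\eps_1>0$ with the following property. For every $r\in[0,T]$, every $\eps_1$-solution $\tilde x$ of $(A_r,B)$ with $T_r^*(\tilde x(0))\le1$ satisfies $T^*_r(\tilde x(s))\le1-s+\delta$ on $[0,1]$. Otherwise, take counterexamples with errors tending to $0$, and pass to a subsequence along which $r$ and $\tilde x(0)$ converge. The limiting state satisfies $\langle p,\tilde x(0)\rangle\le h(1,p)$ for all $p$ in the limiting system, so its optimal time is at most $1$. This contradicts Lemma \ref{compact}.

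\vskip 5pt
\noindent{\it Step 2. The two estimates.}

Let $\rho=(C_1\eps/\eps_1)^{1/q}$, with $\eps$ so small that $\rho\le T$. By Step 1, if $\rho\le r\le T$ and $T^*(x(t_0))\le r$, then
$$
T^*(x(t))\le2r\ \mbox{ on }[t_0,t_0+r],\qquad T^*(x(t_0+r))\le\delta r.
$$
Put $r_i=\max\{\delta^iT^*(x_0),\rho\}$, $t_0=0$ and $t_{i+1}=t_i+r_i$. By induction, $T^*(x(t_i))\le r_i$, and $T^*(x(t))\le2r_i$ on $[t_i,t_{i+1}]$. The first $i$ with $r_i=\rho$ satisfies
$$
t_i\le T^*(x_0)/(1-\delta)=(1+\eta)T^*(x_0).
$$
This proves \eqref{accuracy}. For small $\eps$, the estimate \eqref{close} on $[0,(1+\eta)T]$ follows from Lemma \ref{compact} and the compactness of $\cC(T)$; the lemma is applied both to the $\eps$-solutions and to the optimal trajectories. For later times \eqref{close} follows from \eqref{accuracy}, because $\cC(r)$ shrinks to $\{0\}$ as $r\to0$.

\vskip 5pt
\noindent{\it Step 3. Sharpness.}

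Let $p$ be a unit vector of $\cH_{q-1}$, and let $c=1/(1+\|A\|)$. The constant function $x=c\eps p$ is an $\eps$-solution, with $y=0$ and $u=0$. Since $f_p(s)=O(s^{q-1})$ near $0$, for small $\eps$ we have
$$
c\eps=\langle p,x\rangle\le h(T^*(x),p)\le C_2\,T^*(x)^q.
$$
So the exponent $1/q$ cannot be increased. Finally, a closed-loop solution that begins with a pause at a level in $(0,T]$ is not optimal, and it is an $\eps$-solution for every $\eps$. It violates \eqref{close} when $\eta$ is small.
\end{proof}

\section{Examples}\label{examples}

\subsection{A rest point on the level $2d_A$}

Consider a trolley at position $x_1$, whose velocity is the control, carrying a pendulum load at position $x_2$:
$$
x_1'=u,\qquad x_2'=x_3,\qquad x_3'=x_1-x_2,\qquad|u|\le1.
$$
Here $(\mathbf H)$ holds, $\sigma(A)=\{0,i,-i\}$, $d_A=\pi$, and
$$
e^{-As}B=(1,\,1-\cos s,\,-\sin s)^\top,\qquad\cF=\mbox{span}\{1,\cos,\sin\}.
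$$
Let $\bar x=X(2\pi,1-\cos)=(2\pi,2\pi,0)^\top$. By Proposition \ref{basic}, $T^*(\bar x)=2\pi$ and $K(\bar x)=[-1,1]$. Since $A\bar x=0$, the constant function $\bar x$ is a closed-loop solution. Thus $2d_A\in\Theta$.

It is also a Filippov solution. For small $\delta>0$, put
$$
f^\pm_\delta(s)=\cos\delta\mp\cos s,\qquad x^\pm_\delta=X(2\pi,f^\pm_\delta).
$$
Then $x^\pm_\delta\to\bar x$ as $\delta\to0$. Each $f^\pm_\delta$ has two sign changes in $(0,2\pi)$, and these two zeros determine it in $\cF$ up to a factor. So $\cN(x^\pm_\delta)$ is a single point, $x^\pm_\delta\notin Z$, and $\kappa=\pm1$ on a neighbourhood of $x^\pm_\delta$. Hence $\kappa$ takes each of the values $1$ and $-1$ on a set of positive measure in every neighbourhood of $\bar x$.

Measurement errors alone can keep the state near $\bar x$ forever. For an integer $j\ge2$, let $u_j(t)=\sgn\sin(jt)$, and let $x_j$ be its trajectory from $\bar x$. Then
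$$
x_j(t)-\bar x=e^{At}\int_0^te^{-As}Bu_j(s)\,ds.
$$
This function is $2\pi$-periodic, because $u_j$ is orthogonal to $1$, $\cos$ and $\sin$ on $[0,2\pi]$. It is $O(1/j)$, by integration by parts. Put $e_j(t)=x^\pm_{1/j}-x_j(t)$ when $u_j(t)=\pm1$. Then
$$
x_j'=Ax_j+B\kappa(x_j+e_j)\ \mbox{ a.e. on }[0,+\infty),\qquad\|e_j\|_{L^\infty}\to0.
$$

\subsection{An open set of initial states that can be delayed}

Define $a>0$ by $e^{a\pi}=1+\sqrt2$. The smooth solutions of
\begin{equation}\label{difference}
f(s+2\pi)=2f(s+\pi)+f(s)
\end{equation}
are the functions $e^{as}P(s)+e^{-as}Q(s)$, where $P$ and $Q$ are smooth, $P(s+\pi)=P(s)$ and $Q(s+\pi)=-Q(s)$. For odd $M$, let $\cF_M$ be the subspace in which $P$ and $Q$ are real trigonometric polynomials of degree at most $M$. Arrange a basis of $\cF_M$ in a column $b(s)$. Then $b(s)=e^{-As}B$ for a single-input pair $(A,B)$ that satisfies $(\mathbf H)$ and has $\cF=\cF_M$. We show that, for large $M$, this system has the property announced in $(\mathbf d_2)$. Put $\bar x=\int_0^{2\pi}b(s)\,ds$.

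\vskip 5pt
\noindent{\it Step 1. For large $M$, a pause starts at $\bar x$.}

Choose a smooth function $f^0$ on $[0,2\pi]$ that equals $s^2$ near $0$, $(s-\pi)^4$ near $\pi$, and $(s-2\pi)^2+2(s-2\pi)^4$ near $2\pi$, and that is positive away from these three points. It extends to a smooth solution of \eqref{difference}. Truncating the Fourier series of its components $P$ and $Q$ gives functions $f^M\in\cF_M$ that converge to $f^0$ in $C^4$ on bounded intervals.

Let $\Lambda_tf\in\R^6$ list $f(t)$, $f'(t)$ and the four Newton divided differences of $f$ at the nodes $\pi,\pi+t,\pi+t,\pi+t$. Then $\Lambda_0f^0=0$. The germs at $0$ and $\pi$ of a smooth solution of \eqref{difference} can be prescribed freely. So $\Lambda_0$ maps the smooth solutions onto $\R^6$, and by density it maps some $\cF_{M_0}$ onto $\R^6$. For small $t$, the maps $\Lambda_t$ then have uniformly bounded right inverses $R_t:\R^6\to\cF_{M_0}$. For $M\ge M_0$, put
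$$
F_t=f^M-R_t\Lambda_tf^M\in\cF_M.
$$
This function vanishes at $\pi$, has order at least $2$ at $t$, and has order at least $3$ at $\pi+t$; for $t=0$ it has order at least $4$ at $\pi$. By \eqref{difference}, it has order at least $2$ at $2\pi+t$.

As $M\to\infty$ and $t\to0$, we have $F_t\to f^0$ in $C^4$ on bounded intervals. Fix a large $M$ and a small $t_0>0$. For $0\le t\le t_0$ we then have $F_t''>0$ on fixed neighbourhoods of $0$ and $2\pi$, $F_t^{(4)}>0$ on a fixed neighbourhood of $\pi$, and $F_t>0$ on the rest of $[0,2\pi]$. By the remainder formula for Hermite interpolation, $F_t$ is negative on $(\pi,\pi+t)$ and positive on $(t,\pi)\cup(\pi+t,2\pi+t)$. Therefore
$$
X(2\pi,F_t(\cdot+t))=e^{At}\Big(\int_t^{2\pi+t}b(s)\,ds-2\int_\pi^{\pi+t}b(s)\,ds\Big)=e^{At}\bar x,
$$
since the bracket has derivative $0$ by \eqref{difference}. As $F_t(t)=0$, this state lies in $Z$, and its optimal time is $2\pi$. So the free motion $e^{At}\bar x$, $0\le t\le t_0$, is a closed-loop solution that pauses.

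\vskip 5pt
\noindent{\it Step 2. The optimal trajectories from an open set pass through $\bar x$.}

The function $\psi(s)=2e^{as}+e^{-as}\sin(Ms)$ belongs to $\cF_M$ and is positive on $[0,2\pi]$. For large $j$ it has a sign change $z_j$ with $z_j+j\pi/M\to0$. Suppose that $f=e^{as}P+e^{-as}Q\in\cF_M$ vanishes at all the $z_j$. Then $Q(z_j)\to0$, so $Q$ vanishes at all multiples of $\pi/M$. Hence $Q=c\sin(Ms)$ for a constant $c$, and $P-2c$ vanishes at all the $z_j$. These points are distinct modulo $2\pi$, because $\sin(Mz_j)=-2e^{2az_j}$. So $P=2c$ and $f=c\psi$.

Since $\cF_M$ has finite dimension, there is $\ell>0$ such that the sign changes of $\psi$ in $(-\ell,0)$ already determine $\psi$ up to a factor. Let $x_1=X(\ell+2\pi,\psi(\cdot-\ell))$. Then $\cN(x_1)$ is a single point. If $x_0$ is close to $x_1$, then $T^*(x_0)$ is close to $\ell+2\pi$, and $\cN(x_0)$ is close to that point. So the optimal control of $x_0$ equals $-1$ during its last $2\pi$ units of time, and $x^*_{x_0}$ passes through $\bar x$. Inserting the pause of Step 1 there, and continuing optimally, gives a non-optimal closed-loop solution from $x_0$.

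\section{Further information on the pause levels}\label{further}

Theorem \ref{criterion} determines $\Theta$ explicitly for several classes of systems, with no restriction on the horizon.

\begin{theorem}\label{special}
Suppose that $(\mathbf H)$ holds.
\begin{description}
\item[$(i)$] If $\rank(B,AB)=n$, then $\Theta=\emptyset$.
\item[$(ii)$] Suppose that $A^\top$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$, with eigenvectors $v_1,\dots,v_n$. If the sums $\lambda_i+\lambda_j$, $i<j$, are distinct, and the vectors $B^\top v_i\in\mathbb C^m$ are pairwise linearly independent, then $\Theta=\emptyset$.
\item[$(iii)$] Let $n=3$ and $m=1$. If $\sigma(A)=\{\alpha,\alpha+i\beta,\alpha-i\beta\}$ with $\alpha\in\R$ and $\beta>0$, then
$$
\Theta=\{\tau>0:\beta\tau\in2\pi\mathbb Z,\ e^{-\alpha\tau}\le2\}.
$$
For every other spectrum, $\Theta=\emptyset$.
\end{description}
\end{theorem}

We point out the scope of these statements.
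\begin{enumerate}
\item[($\mathbf e_1$)] Part $(i)$ covers all fully actuated linear mechanical systems. Parts $(i)$ and $(iii)$ together cover all systems with $n\le3$.
\item[($\mathbf e_2$)] For $2\le m\le n$, the hypotheses of $(ii)$ hold on an open dense set of pairs $(A,B)$. For these systems the closed loop has only optimal solutions on the whole of $\cC$, and Theorem \ref{robust} applies for every $T$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{special}]
Let $\tau\in\Theta$, take the data of Theorem \ref{criterion}, and let $F_t\in\cF$ extend $g(t,\cdot)w$.

$(i)$ By $(\mathbf P_2)$ and $(\mathbf b_2)$, we must have $q\ge3$. This excludes $\rank(B,AB)=n$.

$(ii)$ For small $t\ne0$ we have $F_t(t)=0\ne F_0(t)$. So $F_0$ and $F_t$ are linearly independent, although their values are parallel on $J$. Write
$$
F_0(s)=\sum_ia_ie^{-\lambda_is}B^\top v_i,\qquad F_t(s)=\sum_i\tilde a_ie^{-\lambda_is}B^\top v_i.
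$$
Then, on $J$,
$$
0=F_0(s)\wedge F_t(s)=\sum_{i<j}(a_i\tilde a_j-a_j\tilde a_i)\,e^{-(\lambda_i+\lambda_j)s}\,B^\top v_i\wedge B^\top v_j.
$$
Under the hypotheses of $(ii)$, all the minors $a_i\tilde a_j-a_j\tilde a_i$ vanish. This contradicts linear independence.

$(iii)$ Here zeros of non-zero switching functions have order at most $2$. So $(\mathbf P_2)$ forces $\nu=1$. Then $(\mathbf P_3)$ gives $e^{-A\tau}B=\rho B$ with $|\rho|\le2$. Since $B$ is a cyclic vector of $A$, the matrix $e^{-A\tau}$ is $\rho$ times the identity. Thus $A$ is diagonalizable and cyclic, so its eigenvalues are distinct. One of them is a real number $\alpha$, and $\rho=e^{-\alpha\tau}$. The other two are $\alpha\pm i\beta$, with $\beta>0$ and $\beta\tau\in2\pi\mathbb Z$.

Conversely, for such a spectrum and for $\tau$ in the stated set, the conditions of Theorem \ref{criterion} hold with $\nu=1$, $\Phi=\emptyset$, $w=1$ and $g(t,s)=e^{-\alpha s}(1-\cos\beta(s-t))$.
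\end{proof}

\section{Appendix}\label{appendix}

\subsection{Proof of Proposition \ref{basic}}\label{app1}

$(i)$ The states that can be steered to $0$ at time $T$ are the integrals $-\int_0^Te^{-As}Bu(s)\,ds$ with $u(s)\in U$. They form a compact convex set with support function $h(T,\cdot)$. This set is $\{x:\Gamma(T,x)\le0\}$, where
$$
\Gamma(T,x)=\max_{|p|=1}\big(\langle p,x\rangle-h(T,p)\big).
$$
The function $\Gamma$ is continuous in $(A,T,x)$, is strictly decreasing in $T$ by $(\mathbf b_2)$, and satisfies $\Gamma(0,x)=|x|$. So, for $x\in\cC$, the number $T^*(x)$ is the unique zero of $\Gamma(\cdot,x)$. This gives $(i)$.

$(ii)$ Let $T^*(x)=T$ and $p\in\cN(x)$. Any optimal control $u$ satisfies
$$
\int_0^T\langle f_p(s),-u(s)\rangle\,ds=\int_0^T|f_p(s)|\,ds.
$$
So $u=-f_p/|f_p|$ a.e., and $x=X(T,f_p)$. Conversely, if $x=X(T,f_p)$, then $\Gamma(T,x)=0$, and the maximum is attained at $p$.

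$(iii)$ and $(iv)$. Let $x\in Z\setminus\{0\}$, and take $p\in\cN(x)$ with $B^\top p=0$. Given $v\in\partial U$, choose $z$ with $B^\top z=-v$. For $\delta>0$, the states $X(T^*(x),f_{p+\delta z})$ have feedback value $v$. By dominated convergence they tend to $x$ as $\delta\to0$. For $x=0$, the states $X(\delta,f_z)$ have the same two properties. Hence $K=U$ on $Z$.

Now let $A_j\to A$ and $x_j\to x\in\cC\setminus Z$. For large $j$, take any $p_j\in\cN(x_j)$, formed with $A_j$. By $(i)$, every cluster point of $(p_j)$ lies in $\cN(x)$. So, for large $j$, the state $x_j$ is outside the set $Z$ of $A_j$. Its feedback value $-B^\top p_j/|B^\top p_j|$ tends to $\kappa(x)$, by $(ii)$. This completes $(iii)$. It also proves $(iv)$, because $K(x)=U$ at all other points. \qed

\subsection{Proof of Lemma \ref{polya}}\label{app2}

The space $L$ is spanned by functions $s^je^{-\lambda s}$ with $\lambda\in\sigma(A)$ and $0\le j<d_\lambda$, where $\sum_\lambda d_\lambda=d$. Apply a non-trivial combination of the functionals that vanishes on $L$ to the function $s\mapsto e^{-zs}$. The result is a non-zero entire function
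$$
\phi(z)=\sum_iP_i(z)e^{-\vartheta_iz},\qquad\deg P_i<n_i.
$$
It has order at least $d_\lambda$ at each $\lambda$. So it has at least $d$ zeros, counted with multiplicity, in the strip $|\mathrm{Im}\,z|\le\pi/d_A$.

Choose $\Omega>\pi/d_A$ such that $\phi$ has no zeros on the lines $\mathrm{Im}\,z=\pm\Omega$. Consider the rectangle $|\mathrm{Re}\,z|\le R$, $|\mathrm{Im}\,z|\le\Omega$. For large $R$, a single term of $\phi$ dominates on each vertical side. The two vertical sides therefore contribute at most $2\Omega\ell+o(1)$ to the increment of $\arg\phi$, as $R\to\infty$.

On a horizontal side, let $\beta$ be the initial value of $\arg\phi$. As a function of $y=\mathrm{Re}\,z$, the quantity $\mathrm{Im}(e^{-i\beta}\phi)$ has the form $\sum_iQ_i(y)e^{-\vartheta_iy}$, with real polynomials $Q_i$ of degree less than $n_i$. By Rolle's theorem, it vanishes identically or has at most $M-1$ real zeros. In both cases $\arg\phi$ changes by at most $(M-1)\pi$ along this side. The argument principle now gives
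$$
2\pi d\le2(M-1)\pi+2\Omega\ell.
$$
Letting $\Omega$ decrease to $\pi/d_A$ proves the lemma. \qed

\end{document}
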